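# Exact List-Decodable Subspace Recovery on Discrete Cubes: Optimal Lists in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable subspace recovery, an $\alpha$ fraction of the input points come from a distribution whose covariance is an unknown rank-$r$ projector $\Pi_*$, and an adversary supplies the rest. Bakshi and Kothari achieved Frobenius error $O(1/\alpha)$ for inliers on a rotated hypercube or $q$-ary cube. Cubes are not anti-concentrated, and anti-concentration has been regarded as necessary for small error with a dimension-independent list.

We ask how long the list must be to contain $\Pi_*$ *exactly*. The answer depends on the parity of $q$. For even $q$, which includes the Boolean hypercube, the optimal list size is
$$(1/\alpha)^{\Theta(\log(1/\alpha)/\log\log(1/\alpha))},$$
independent of the dimension $d$. We find such a list in time $d^{O(1)}\exp(\operatorname{polylog}(1/\alpha))$. For odd $q$, the optimal list size is $\Theta_\alpha(r^{\lfloor\log_q(1/\alpha)\rfloor})$, and we attain it in time $O_\alpha(d^{O(\log(2/\alpha))})$. Both results rest on a sharp bound for the number of congruent, concentric cubes in a small point set.

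## 1 Introduction

Place a Boolean hypercube in $\mathbb R^d$, centered at the origin and rotated arbitrarily. Sample some of its vertices, and let an adversary hide them among a hundred times as many points of its own choosing. The adversary can plant other cubes, so the best we can hope for is a list of candidates. Can a short list contain the span of the true cube, with no error at all?

Earlier work points to a negative answer. Half of the cube lies on the hyperplane $z_1=z_2$, so the cube is far from anti-concentrated. Karmalkar, Klivans and Kothari [KKK19] used this kind of failure to show that list-decodable regression on the cube needs lists that grow with the dimension. Bakshi and Kothari [BK21] obtained dimension-independent error for subspace recovery on the cube, and inferred from the regression bound that small error requires anti-concentration.

However, the points $(z,\langle\ell,z\rangle)$ of a regression instance form a *stretched* cube, whose covariance is not a projector. We show that this difference decides the problem. Centered, unstretched Boolean cubes can be list-decoded exactly, with a dimension-independent list, in time whose exponent in $d$ does not depend on $\alpha$. For ternary cubes, such a list is impossible.

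### 1.1 Our Results

Fix $q\ge2$. Throughout, $c$, $C$, $\kappa_0$ and implied constants depend only on $q$, unless a subscript says otherwise, and $\kappa_0$ is sufficiently large.

Let $A$ be the set of $q$ equally spaced reals whose uniform distribution has mean $0$ and variance $1$. A *frame* is a $d\times r$ matrix $U$ with orthonormal columns $u_1,\dots,u_r$. Its *cube* is $Q_U=\{Uz:z\in A^r\}$, and the vectors $\pm u_a$ are the *axes* of the cube.

**Model 1.1** (the mean-zero model of [BK21], for cubes). The input is a multiset of $n$ points in $\mathbb R^d$. Of these, $m=\alpha n$ *inliers* are independent uniform points of an unknown cube $Q_U$, whose covariance is $\Pi_*=UU^\top$. The other points are arbitrary and may depend on the inliers. The parameters $q,r,\alpha$ are known.

Write $K=1/\alpha$ and $\kappa=\max\{\log K,\kappa_0\}$.

**Theorem 1.2** (Exact recovery for even $q$). *Let $q$ be even and $n\ge d^{C}\exp(\kappa^{C})$. There is an $n^{O(1)}$-time algorithm that, with probability $0.99$, outputs at most $\exp(C\kappa^2/\log\kappa)$ projectors, one of which equals $\Pi_*$.*

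This list size is optimal, even if a growing error is allowed.

**Theorem 1.3** (Matching lower bound). *Let $q\ge2$, $\log(1/\alpha)\ge\kappa_0$ and $\min\{r,d-r\}\ge\kappa$. For every $n$, a procedure that with probability $1/2$ lists a matrix within Frobenius distance $\kappa^{1/5}$ of $\Pi_*$ needs list size $\exp(c\kappa^2/\log\kappa)$.*

For odd $q$ the list must grow with the rank once $\alpha\le1/q$, and we determine the exponent.

**Theorem 1.4** (Exact recovery for odd $q$). *Let $q$ be odd and $j=\lfloor\log_q(1/\alpha)\rfloor$. For $n\ge C_\alpha d^{C\kappa}$, there is an $n^{O(1)}$-time algorithm that, with probability $0.99$, outputs $O_\alpha(r^j)$ projectors, one of which equals $\Pi_*$. Conversely, if $d\ge r+j$, then for every $n$, Frobenius error $1/2$ with probability $0.99$ requires list size $0.49\binom{r+j}{j}$.*

Both upper bounds on the list size come from a statement in discrete geometry.

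**Theorem 1.5** (Counting cubes). *Let $K\ge1$ and $\kappa=\max\{\log K,\kappa_0\}$. A set $X\subset\mathbb R^d$ of at most $Kq^r$ points contains at most $\exp(C\kappa^2/\log\kappa)$ cubes if $q$ is even, and $O_K(r^{\lfloor\log_qK\rfloor})$ cubes if $q$ is odd.*

**Discussion and Comparison with Prior Works.** For cubes, [BK21] gives a list of size $O(1/\alpha)$ with error $O(1/\alpha)$. For even $q$, Theorem 1.2 removes the error and keeps a fixed exponent in $d$. The price is a quasi-polynomial dependence on $1/\alpha$, which Theorem 1.3 shows is unavoidable. We do not optimize the power of $\kappa$ in the running time.

Ivkov and Kothari [IK22] obtain exact recovery under certifiable anti-concentration, in time $d^{\operatorname{poly}(1/\alpha)}$ with lists of size $2^{\operatorname{poly}(1/\alpha)}$. Certificates for anti-concentrated product distributions were found in [BKRTV24]. Neither result covers a cube with $\alpha\le1/q$.

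Our results use the model in full: the inliers are noiseless, centered and isotropic on their span. The last two conditions cannot be dropped (Remark 6.1).

### 1.2 Related Work

**List-decodable learning.** The model comes from [BBV08, CSV17]. Subspace recovery was first studied in it by Raghavendra and Yau [RY20b] and by Bakshi and Kothari. As [BK21] notes, the hypercube lower bound of [RY20b] does not apply to the uniform distribution. A spectral algorithm with dimension-independent Frobenius error appears in [DKLPP23]. We use list-decodable mean estimation [KS17a] as a subroutine.

**Learning cubes.** Recovering axes from fourth moments is classical [FJK96], and [KS17b, JKV23] handle a small fraction of outliers. Our tensor decomposition combines random contractions [MSS16], spectral truncation [SS17] and power iteration [AGHKT14]. Guessing a few inliers goes back to RANSAC [FB81], and a similar idea bounds list sizes of codes in [KRSW18]. Rejecting outliers by pairwise invariants is standard in point-cloud registration [YSC21].

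**Overlapping cubes.** Aaronson and Nguyen [AN16] showed that a rotation preserving an inverse-polynomial fraction of the hypercube is close to a signed permutation. We need a dimension-free statement of this kind and prove one in Lemma 4.3. Its one-dimensional input, Lemma 4.2, is in the spirit of [FKN02].

## 2 Technical Overview

Call $z$ the *label* of the point $x=Uz$.

**Labels make the problem easy.** Isometries preserve inner products, so correctly labeled points satisfy $\langle x,x'\rangle=\langle z,z'\rangle$. A wrong pair $(z,x)$ with $\|z\|=\|x\|$ fails this test against a random inlier with probability at least $1/2$. Thus $O(\kappa)$ guessed inliers expose nearly all wrong pairs, which suggests a list of size $K^{O(\kappa)}$. The Littlewood–Offord inequality exposes a pair faster unless $U^\top x-z$ is sparse. Treating the sparse case separately saves the factor $\log\kappa$.

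**Finding labels, and the role of parity.** The input has no labels. To count cubes, we fix one cube $Q_V$ that overlaps many others and label $x$ by rounding $V^\top x$. This is reliable outside a few coordinates, but guessing which ones would cost a power of $r$.

For even $q$, a column of $V$ that is far from every axis often produces values far from $A$, so a few points reveal it. For odd $q$, a column orthogonal to the cube produces the value $0\in A$ and stays hidden. A sunflower argument shows that the hidden columns cost a factor $O_K(r^{\lfloor\log_qK\rfloor})$.

**An algorithm with a fixed exponent.** Constant-degree moment methods approximate all but $\operatorname{poly}(K)$ axes. Trying every label on the rest would take time exponential in $K$. But the cube is discrete, so we can decode the known coordinates and subtract them. The missing axes then lie near an explicit subspace of dimension $\operatorname{poly}(K)$. There we can afford sum-of-squares of degree $O(\kappa)$, which leaves only $\operatorname{poly}(\kappa)$ unknown coordinates. We enumerate those, solve exactly, and prune the list until Theorem 1.5 applies.

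## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[y]$ for the point of $A$ nearest to $y$. Unless stated otherwise, $z$ is uniform on $A^r$. Its coordinates are bounded by $\sqrt3$ and have fourth cumulant
$$\gamma=\mathbb Ez_1^4-3=-\frac{6(q^2+1)}{5(q^2-1)}<0.$$

Running times count real arithmetic operations and comparisons. As usual, we treat semidefinite programs and eigenvalue problems as solved exactly. They are used only for approximate estimates.

**Fact 3.1.** *Let $\theta\in\mathbb R^r$ be nonzero.*

1. *(Hoeffding) $\Pr[|\langle\theta,z\rangle|\ge\lambda]\le2\exp(-\lambda^2/6\|\theta\|^2)$.*
2. *(Littlewood–Offord; [Rog61]) If $\theta$ has $h$ nonzero entries, then $\Pr[\langle\theta,z\rangle=0]\le\min\{1/2,C/\sqrt h\}$.*
3. *([Tal95]) If $f$ is convex and $L$-Lipschitz, then $\Pr[|f(z)-\mathbb Ef|\ge\lambda]\le C\exp(-c\lambda^2/L^2)$.*
4. *(Hypercontractivity and Paley–Zygmund; [O'D14]) A polynomial $p$ of degree at most $q$ satisfies $\Pr[p(z)^2\ge\frac14\mathbb Ep^2]\ge c$. For linear forms one can take $c=3/16$.*

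An *$s$-test* is a function $\mathbb R^d\to\{0,1\}$ computed by a circuit of at most $s$ gates, each a sum, a product, a threshold or an arbitrary real constant. The inliers are *$s$-typical* if the average of every $s$-test over them is within $1/s$ of its expectation.

**Fact 3.2.** *If $s\ge d$ and $m\ge Cs^4$, the inliers are $s$-typical with probability $0.999$.*

This follows from the VC inequality, since there are $s^{O(s)}$ wirings and each defines a class of VC dimension $O(s^2)$ [GJ95]. Typicality applies to tests chosen after seeing the data. By integrating over thresholds, it also gives accuracy $2H/s$ for any $[-H,H]$-valued function computed with $s-3$ gates.

For polynomials, $p\preceq p'$ means that $p'-p$ is a sum of squares. We use pseudo-expectations $\tilde{\mathbb E}$ as in [BK21, Section 3]. The next fact is a version of the mean estimator of [KS17a]. We include a proof using the rounding of [KKK19, RY20a].

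**Fact 3.3** (List-decodable mean estimation). *Let $\phi_1,\dots,\phi_n\in\mathbb R^N$. Suppose some $\mu_*$ and some set $J$ of at least $\beta n$ indices satisfy*
$$\frac1n\sum_{i\in J}\langle\phi_i-\mu_*,v\rangle^{2t}\preceq\sigma^{2t}\|v\|^{2t}.$$
*Given $\beta,\sigma,t$, one can compute in time $(nN^t)^{O(t)}$ a vector that is within $3\sigma\beta^{-1/t}$ of $\mu_*$ with probability at least $\beta/2$.*

*Proof.* We may assume $|J|=\beta n$. In variables $w,\mu,L$, impose $w_i^2=w_i$, $\sum_iw_i=\beta n$, and the following identity in $v$:
$$\sigma^{2t}\|v\|^{2t}-\frac1n\sum_iw_i\langle\phi_i-\mu,v\rangle^{2t}=\|Lv^{\otimes t}\|^2.$$
Find a degree-$O(t)$ pseudo-expectation minimizing $\|\tilde{\mathbb E}w\|$. Put $\omega=\frac1n\sum_{i\in J}w_i$. Since $w=\mathbf 1_J$ is feasible, minimality gives $n\tilde{\mathbb E}\omega\ge\|\tilde{\mathbb E}w\|^2\ge\beta^2n$.

By $(a-b)^{2t}\preceq2^{2t-1}(a^{2t}+b^{2t})$, the constraints imply $\omega\langle\mu-\mu_*,v\rangle^{2t}\le(2\sigma)^{2t}\|v\|^{2t}$. Substitute $v=\mu-\mu_*$ and multiply by $\omega$. For $Z=\omega\|\mu-\mu_*\|^{2t}$ this gives $Z^2\le(2\sigma)^{2t}Z$, so $\tilde{\mathbb E}Z\le(2\sigma)^{2t}$ by Cauchy–Schwarz.

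Pick $i$ with probability proportional to $\tilde{\mathbb E}w_i$ and output $\tilde{\mathbb E}[w_i\mu]/\tilde{\mathbb E}w_i$. Then $i\in J$ with probability at least $\beta$. Given this, Jensen's inequality bounds the $2t$-th moment of the error by $\tilde{\mathbb E}Z/\tilde{\mathbb E}\omega\le(2\sigma)^{2t}/\beta^2$. Markov's inequality finishes the proof. ∎

## 4 Counting Cubes in a Small Set

This section proves Theorem 1.5. We first measure how well a frame describes a cube.

**Definition 4.1** (Defect). A vector is *legal* for a cube $Q$ if it is an axis of $Q$, or if $q$ is odd and it is orthogonal to $Q$. For a unit vector $v$, let $\tilde v$ be a nearest legal vector, and call $\|v-\tilde v\|$ the *defect* of $v$. For a frame $V$, let $\epsilon_a$ be the defect of its column $v_a$. We say $V$ is *$k$-close* to $Q$ if, for every $\epsilon\in(0,1]$, at most $k\epsilon^{-4q}$ indices have $\epsilon_a\ge\epsilon$.

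Note that $\langle\tilde v,x\rangle\in A$ for all $x\in Q$. Two columns of $V$ cannot both lie within $1/2$ of the same pair $\pm u_b$. So $Q$ has a frame $U$ that is *aligned* with $V$, meaning that $u_a=\tilde v_a$ whenever $\epsilon_a<1/2$ and $\tilde v_a$ is an axis. Summing over dyadic ranges of $\epsilon_a$ shows that a $k$-close frame satisfies
$$\sum_a\min\{1,\epsilon_a/\eta\}^{4q+1}\le Ck\eta^{-4q}\qquad(0<\eta\le1).\tag{4.1}$$

We use four lemmas. The first is proved in Section 7.

**Lemma 4.2** (Defects are visible). *There is $c_1\in(0,1)$ such that, if $v$ has defect $\epsilon$ and $x$ is uniform on $Q$, then $\Pr[\operatorname{dist}(\langle v,x\rangle,A)\ge c_1\epsilon^{2q}]\ge c_1$.*

**Lemma 4.3** (Overlap implies closeness). *If $h\ge1$ and $|Q\cap Q_V|\ge e^{-h}q^r$, then $V$ is $Ch$-close to $Q$.*

Given $\epsilon_0\in(0,1/2]$, say that a point $x$ *flags* the index $a$ if $\operatorname{dist}(\langle v_a,x\rangle,A)\ge c_1\epsilon_0^{2q}$. This depends on $V$ but not on $Q$.

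**Lemma 4.4** (Flagging). *Let $V$ be $k$-close to $Q$, with $k\ge2$.*

1. *Let $S$ be the set of indices flagged by at least one of $t_0=\lceil C\log(k/\epsilon_0)\rceil$ independent uniform points of $Q$. With probability at least $1/2$, $S$ contains every $a$ with $\epsilon_a\ge\epsilon_0$, and $|S|\le k\epsilon_0^{-O(1)}\log k$.*
2. *Except with probability $\zeta=Ck\exp(-c/\epsilon_0^2)$, a uniform $x\in Q$ satisfies $[\langle v_a,x\rangle]=\langle\tilde v_a,x\rangle$ for all $a$ with $\epsilon_a<\epsilon_0$.*

**Lemma 4.5** (Counting with labels). *Let $\kappa\ge\kappa_0$, and let $\Omega\subset A^r\times\mathbb R^d$ have at most $e^\kappa q^r$ elements. At most $\exp(C\kappa^2/\log\kappa)$ frames $U$ satisfy $\Pr[(z,Uz)\in\Omega]\ge0.9$.*

### 4.1 Proof of Theorem 1.5

Let $\mathcal C$ be the family of cubes in $X$. For every nonempty subfamily, Cauchy–Schwarz gives
$$\mathbb E_{Q,Q'}\,|Q\cap Q'|/q^r\ge1/K,\tag{4.2}$$
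where $Q,Q'$ are independent uniform members. Hence some $Q_V\in\mathcal C$ shares at least $q^r/2K$ points with each cube in a $1/2K$ fraction of $\mathcal C$. By Lemma 4.3, $V$ is $O(\kappa)$-close to all these cubes.

Fix $\epsilon_0$, to be chosen below, and draw $t_0$ uniform points of $X$. They all fall in a given cube with probability at least $K^{-t_0}$, and are then uniform on it. By averaging, a single set $S$ satisfies the conclusion of Lemma 4.4(1) for every cube in a subfamily $\mathcal C_1$ of these cubes, where
$$|\mathcal C_1|\ge|\mathcal C|/(4K^{t_0+1}).$$

**Even $q$.** Take $\epsilon_0=1/\log\kappa$. Then $t_0=O(\log\kappa)$, $|S|\le\kappa^{1.1}$ and $\zeta\le0.05$. Give each cube of $\mathcal C_1$ the weights $\lambda_a=\lceil1/\epsilon_a\rceil$ if $\epsilon_a\ge\epsilon_0$, and $\lambda_a=\infty$ otherwise. Finite weights occur only on $S$, so there are at most $(\log\kappa+2)^{|S|}\le\exp(\kappa^{1.2})$ weight vectors. It suffices to bound the number of cubes that share one of them.

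Define the *cost* of $(z,x)\in A^r\times X$ as the sum of $\lambda_a$ over all $a$ with $z_a\ne[\langle v_a,x\rangle]$. Let $U$ be an aligned frame of one of these cubes, and consider the cost of $(z,Uz)$.

- Infinite weights contribute with probability at most $\zeta$.
- An index with $\epsilon_0\le\epsilon_a<1/2$ contributes with probability at most $2\exp(-c/\epsilon_a^2)$, by Fact 3.1(1).
- An index with $\epsilon_a\ge1/2$ has weight at most $2$.

By (4.1), the finite weights contribute $O(\kappa)$ in expectation. So for a large constant $C'$, the pair $(z,Uz)$ has cost at most $C'\kappa$ with probability at least $0.9$.

Let $\Omega$ be the set of pairs of cost at most $C'\kappa$. For each $x$, (4.1) gives
$$\sum_ze^{-\operatorname{cost}(z,x)}\le\prod_a(1+qe^{-\lambda_a})\le\exp\Big(q\sum_ae^{-1/\epsilon_a}\Big)=e^{O(\kappa)}.$$
Thus $|\Omega|\le e^{O(\kappa)}q^r$, and Lemma 4.5 completes the even case.

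**Odd $q$.** Let $j=\lfloor\log_qK\rfloor$. Choose $\epsilon_0$ and an integer $p$, depending on $K$, so that $\zeta\le0.1$ and
$$1/p+q^{-j-1}+2\zeta<1/K.\tag{4.3}$$
For $Q=Q_U\in\mathcal C_1$, let $Z_Q$ be the set of $a\notin S$ for which $\tilde v_a$ is orthogonal to $Q$.

These sets are small. A subspace of dimension $i$ contains at most $q^i$ points of a cube, because some $i$ coordinates of the label determine the others. So the spans of $U$ and $V$ share at least $r-\log_q(2K)$ dimensions, and $\sum_a\|U^\top v_a\|^2\ge r-\log_q(2K)$. Each term is at most $1$, and those with $a\in Z_Q$ are at most $1/4$. Hence $|Z_Q|\le h:=\lceil2\log_q(2K)\rceil$.

For a fixed $Z$, apply Lemma 4.5 to the pairs $(z,x)\in A^r\times X$ with $z_a=[\langle v_a,x\rangle]$ for all $a\notin S\cup Z$. By Lemma 4.4(2), it shows that only $O_K(1)$ cubes have $Z_Q=Z$. It remains to show that there are $O_K(r^j)$ distinct sets $Z_Q$.

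Suppose $p$ of them form a sunflower whose petals each have more than $j$ elements. Take two corresponding cubes $Q,Q'$ and $j+1$ indices from the petal of $Z_Q$. These indices lie outside $S\cup Z_{Q'}$. Consider the event that $[\langle v_a,x\rangle]=0$ for all of them. By Lemma 4.4(2), it has probability at least $1-\zeta$ on $Q$ and at most $q^{-j-1}+\zeta$ on $Q'$. Therefore $|Q\cap Q'|\le(q^{-j-1}+2\zeta)q^r$. By (4.3), the $p$ cubes violate (4.2).

Finally, a family of $i$-subsets of $[r]$, with $i\le h$ and no such sunflower, has at most $(ph)^ir^j$ members. This is the Erdős–Rado induction. It is trivial for $i\le j$. For $i>j$, a maximal disjoint subfamily has fewer than $p$ members, so some element lies in a $1/ph$ fraction of the sets. Delete that element from those sets and use induction. Summing over $i\le h$ completes the proof. ∎

### 4.2 Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Let $Q=Q_U$ and $B=\{a:\epsilon_a\ge\epsilon\}$. Define
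$$F(z)=\sum_{a\in B}\operatorname{dist}(\langle v_a,Uz\rangle,A).$$
Then $F(z)=0$ whenever $Uz\in Q_V$, while Lemma 4.2 gives $\mathbb EF\ge c_1^2\epsilon^{2q}|B|$.

Let $A'$ be the set of midpoints of consecutive elements of $A$. Up to an additive constant, $\operatorname{dist}(y,A)$ equals $\sum_{\nu\in A}|y-\nu|-\sum_{\nu\in A'}|y-\nu|$. Since $\|V^\top U\|\le1$, $F$ is a difference of two convex $q\sqrt{|B|}$-Lipschitz functions. Applying Fact 3.1(3) to each gives
$$e^{-h}\le\Pr[F=0]\le C\exp(-c\epsilon^{4q}|B|).\qquad∎$$

*Proof of Lemma 4.4.* At most $k\epsilon_0^{-4q}$ indices have $\epsilon_a\ge\epsilon_0$, and one point flags each of them with probability at least $c_1$. So all are flagged with probability at least $3/4$.

Put $\eta=c_1\epsilon_0^{2q}$. A point $x\in Q$ flags $a$ only if $|\langle v_a-\tilde v_a,x\rangle|\ge\eta$, which has probability at most $2\exp(-\eta^2/6\epsilon_a^2)$. By (4.1), $\mathbb E|S|\le Ct_0k\eta^{-4q}$. Markov's inequality proves part (1).

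Rounding fails at $a$ with probability at most $2\exp(-2c/\epsilon_a^2)$ for a suitable $c$. For $\epsilon_a<\epsilon_0$ this is at most $2\exp(-c/\epsilon_0^2)\exp(-c/\epsilon_a^2)$. Summing with (4.1) proves part (2). ∎

The proof of part (1) tolerates a change of $\min\{c_1/2,1/r\}$ in each flagging probability. So the lemma also holds for points drawn from $s$-typical inliers when $s\ge Cd^C$, with $\zeta+1/s$ in place of $\zeta$.

### 4.3 Proof of Lemma 4.5

Delete from $\Omega$ every label that occurs in more than $10e^\kappa$ pairs. This removes at most a tenth of all labels. Let $\mathcal F$ be any finite family of frames as in the lemma. For $U\in\mathcal F$, the set $\mathcal Z_U=\{z:(z,Uz)\in\Omega\}$ still has density at least $0.8$. Put $h=\lceil\sqrt\kappa\rceil$ and $t=\lceil10\kappa/\log\kappa\rceil$.

**Step 1: reduce to frames that differ in few columns.** Draw independent uniform labels $z^1,\dots,z^t$. Call this tuple *good for $U$* if it lies in $\mathcal Z_U^t$ and at most $0.1q^r$ pairs $(z,x)\in\Omega$ satisfy
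$$|\operatorname{supp}(U^\top x-z)|>h\quad\text{and}\quad\langle U^\top x-z,z^l\rangle=0\ \text{ for all }l.$$
Condition on the tuple lying in $\mathcal Z_U^t$. By Fact 3.1(2), the expected number of such pairs is at most $e^\kappa q^r\kappa^{-t/5}\le0.05q^r$. So the tuple is good for $U$ with probability at least $0.8^t/2$.

Fix a tuple that is good for this fraction of $\mathcal F$, and group those frames by $(Uz^1,\dots,Uz^t)$. There are at most $(10e^\kappa)^t$ groups. Let $\mathcal F'$ be the largest.

For $U,U'\in\mathcal F'$ and any $z$,
$$\langle U^\top U'z-z,z^l\rangle=\langle U'z,U'z^l\rangle-\langle z,z^l\rangle=0.$$
Applying goodness to the pairs $(z,U'z)$ with $z\in\mathcal Z_{U'}$ shows that $(U^\top U'-I)z$ has at most $h$ nonzero entries with probability at least $0.7$.

Row $a$ of $U^\top U'-I$ is nonzero exactly when $u_a\ne u'_a$. If there are $N$ such rows, the expected number of nonzero entries is at least $N/2$ and at most $h+0.3N$. Hence any two frames of $\mathcal F'$ differ in at most $5h$ columns.

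**Step 2: count these frames.** Fix $U_0\in\mathcal F'$, and let $S_U$ be the set of columns in which $U\in\mathcal F'$ differs from $U_0$. Call a tuple of $10h$ labels *revealing for $U$* if:

- all its labels lie in $\mathcal Z_U$;
- the supports of the vectors $U_0^\top Uz^l-z^l$ have union $S_U$;
- the restrictions of the labels to $S_U$ span $\mathbb R^{S_U}$.

Use the first $5h$ labels to cover $S_U$ one element at a time, and the other $5h$ to increase the span. Each label must lie in $\mathcal Z_U$ and avoid at most one hyperplane, which has probability at least $0.3$. So some tuple is revealing for a $0.3^{10h}$ fraction of $\mathcal F'$.

For those frames, the images $Uz^l$ determine first $S_U$ and then $U$. Thus $|\mathcal F'|\le(34e^\kappa)^{10h}$, and
$$|\mathcal F|\le2(13e^\kappa)^t(34e^\kappa)^{10h}=\exp(O(\kappa^2/\log\kappa)).\qquad∎$$

## 5 Exact Subspace Recovery in Polynomial Time

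This section proves Theorem 1.2 and the upper bound of Theorem 1.4. Throughout, the inliers are $s$-typical with $s\ge Cd^C$. We write them as $x_i=Uz_i$, where $U$ is any frame of the true cube. We need four subroutines.

**Lemma 5.1** (Estimating the fourth cumulant). *Let $t\ge1$, $D\le d$ and $s\ge d^C(2D)^{Ct}$. Suppose that $y_1,\dots,y_n\in\mathbb R^D$ satisfy $y_i=Bz_i$ for at least $0.9m$ inliers. Here $B$ is unknown, may depend on the data, has columns $b_a$, and satisfies $\|B\|\le2$. In time $\operatorname{poly}(n)+(K(2D)^t)^{O(t)}$ one can compute a tensor that, with probability at least $c/K^2$, is within Frobenius distance $Ct^6K^{3/t}$ of $\sum_ab_a^{\otimes4}$.*

**Lemma 5.2** (Decomposition). *Let $U$ be any $d\times r$ frame and $R\ge1$. Given $r$, $R$ and a tensor within Frobenius distance $R$ of $\sum_au_a^{\otimes4}$, one can compute a frame $V$ in time $\operatorname{poly}(d,R)$ such that, with probability at least $1/2$, $\|V-UP\|_F^2\le CR^4$ for some signed permutation $P$.*

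**Lemma 5.3** (Exact recovery from labels). *Let $K'\ge2$. Let $\Omega$ be a multiset of at most $K'm$ pairs $(z,x)$ with $\|z\|=\|x\|$, containing $(z_i,x_i)$ for at least $0.9m$ inliers. In time $\operatorname{poly}(|\Omega|,d,\log K')$ one can compute a matrix that equals $U$ with probability at least $\exp(-C\log^2K')$.*

**Lemma 5.4** (Pruning). *Let $0<\eta\le1$ and $s\ge Cd^CL/\eta$. Given frames of $L$ cubes that include the true one, one can select some of them in time $\operatorname{poly}(n,d,L/\eta)$. With probability $0.999$, the true cube is selected and the selected cubes cover at most $(K+\eta)q^r$ points.*

> **Algorithm 5.5** (One trial of exact recovery).
>
> **Given:** points $x_1,\dots,x_n$ from Model 1.1.
>
> **Operation:**
>
> 1. Apply Lemma 5.1 to the $x_i$ with $t=1$, and then Lemma 5.2, to get a frame $V$. Let $k=e^{\Theta(\kappa)}$ bound its promised squared error, with $k\ge e^\kappa$.
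> 2. Set $\epsilon_0=1/k$. Let $S$ be the set of indices flagged by $t_0$ random input points. If $q$ is odd, draw $t_1=\lceil\log_2(2r)\rceil$ more points, and add to $S$ every $a$ with $[\langle v_a,x\rangle]=0$ for all of them.
> 3. Let $k_1=k+|S|$ and $x'_i=x_i-\sum_{a\notin S}[\langle v_a,x_i\rangle]v_a$. Form
> $$\Gamma=\frac1m\sum_{i:\ \|x'_i\|^2\le50k_1}x'_ix_i'^\top.$$
> Let $P_Y$ project onto the span $Y$ of the eigenvectors of $\Gamma$ with eigenvalue above $0.02/k_1^2$.
> 4. Apply Lemma 5.1 to the points $P_Yx'_i\in Y$ with $t=\lceil\kappa\rceil$. Then apply Lemma 5.2 with rank $|S|$ and $R=C\kappa^6$. Replace the columns $v_a$, $a\in S$, by its output.
> 5. Choose a random $S'\subseteq S$ of size $\min\{|S|,\lceil\kappa^{27}\rceil\}$. Let $\Omega$ consist of all pairs $(z,x_i)$ with $z\in A^r$, $\|z\|=\|x_i\|$, and $z_a=[\langle v_a,x_i\rangle]$ for every $a\notin S'$.
>
> **Output:** the result of Lemma 5.3 on $\Omega$, if it is a frame.

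A trial is abandoned if a subroutine fails or if $|S|$ exceeds the bound $e^{O(\kappa)}$ proved below. Steps 3 and 4 are skipped if $S$ is empty.

### 5.1 Analysis of Algorithm 5.5

Assume $s\ge d^C\exp(C\kappa^2)$. We analyze each step conditioned on the success of the earlier ones.

**Steps 1 and 2.** Step 1 succeeds with probability $e^{-O(\kappa)}$, and $V$ is then $k$-close to the true cube. The $t_0=O(\kappa)$ points are all inliers with probability $e^{-O(\kappa^2)}$. By Lemma 4.4, with further probability $1/2$, the set $S$ has size $e^{O(\kappa)}$ and contains every index of defect at least $1/k$. Also, at least $0.99m$ inliers round correctly in the sense of Lemma 4.4(2).

For odd $q$, the $t_1$ extra points are all correctly rounded inliers with probability at least $(0.99\alpha)^{t_1}=(2r)^{-O(\kappa)}$. Given this, every remaining index with $\tilde v_a$ orthogonal to the cube is added to $S$. There are at most $k$ of these, since each such $v_a$ is at distance at least $1$ from every axis. Any other remaining index is added with probability at most $2^{-t_1}\le1/2r$. So with probability at least $1/2$, none is added.

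For either parity, $\tilde v_a$ is now an axis for every $a\notin S$. Take $U$ aligned with $V$. Then
$$\|u_a-v_a\|\le1/k\ \text{ for }a\notin S,\qquad\sum_{a\notin S}\|u_a-v_a\|^2\le k.$$

**Step 3.** Let $M$ have columns $u_a$ for $a\in S$ and $u_a-v_a$ for $a\notin S$. Then $\|M\|\le2$ and $\mathbb E\|Mz\|^2\le k_1$. Correctly rounded inliers satisfy $x'_i=Mz_i$. By Markov's inequality and typicality, at least $0.9m$ inliers satisfy both this identity and $\|x'_i\|^2\le50k_1$.

For every $\theta$, Fact 3.1(4) shows that at least $(3/16-1/s-0.1)m\ge0.08m$ of these have $\langle\theta,z_i\rangle^2\ge\|\theta\|^2/4$. Hence $\Gamma\succeq0.02MM^\top$. Since also $\operatorname{tr}\Gamma\le50k_1K$, we get
$$\|(I-P_Y)M\|\le1/k_1,\qquad\dim Y\le2500k_1^3K=e^{O(\kappa)}.$$

**Step 4.** Lemma 5.1 applies with $B=P_YM$. For $a\in S$ we have $\|b_a-u_a\|\le1/k_1$, and for $a\notin S$ we have $\|b_a\|\le\|u_a-v_a\|$. Therefore
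$$\Big\|\sum_ab_a^{\otimes4}-\sum_{a\in S}u_a^{\otimes4}\Big\|_F\le\frac{4|S|}{k_1}+\sum_{a\notin S}\|u_a-v_a\|^4\le5.$$
With probability $e^{-O(\kappa)}$, the estimated tensor is within $O(\kappa^6)$ of $\sum_{a\in S}u_a^{\otimes4}$ and Lemma 5.2 succeeds. After permuting and changing the signs of the $u_a$ with $a\in S$, the new columns satisfy $\sum_{a\in S}\|v_a-u_a\|^2=O(\kappa^{24})$.

**Step 5.** At most $\kappa^{27}$ indices of $S$ have $\|v_a-u_a\|\ge1/\kappa$. With probability $\exp(-\kappa^{O(1)})$, the set $S'$ contains them all. By Fact 3.1(1), a uniform point of the cube then rounds incorrectly somewhere in $S\setminus S'$ with probability at most $2|S|e^{-c\kappa^2}\le0.01$. So $\Omega$ satisfies the hypothesis of Lemma 5.3 with $K'=2Kq^{|S'|}$.

*Proof of Theorem 1.2 and of the upper bound in Theorem 1.4.* A trial takes time $\operatorname{poly}(n,d)\exp(\kappa^{O(1)})$. It outputs a frame of the true cube with probability $\exp(-\kappa^{O(1)})$, times $(2r)^{-O(\kappa)}$ if $q$ is odd. Run enough trials, say $L$, to find the true cube with probability $0.999$.

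Apply Lemma 5.4 with $\eta=1$ for even $q$, and with $\eta=\min\{1,(q^{j+1}-K)/2\}$ for odd $q$. Output the distinct projectors of the selected cubes. Theorem 1.5, applied to the union of these cubes, gives the stated list sizes. By Fact 3.2, the stated sample sizes provide the typicality we used. They also make the total running time $n^{O(1)}$. ∎

### 5.2 Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* Call $(z,x)$ *true* if $x=Uz$, and *false* otherwise. Say that two pairs *conflict* if $\langle x,x'\rangle\ne\langle z,z'\rangle$. True pairs never conflict with each other.

A false pair has $U^\top x\ne z$, since $U^\top x=z$ and $\|x\|=\|z\|$ together force $x=Uz$. It conflicts with $(z_i,x_i)$ unless $\langle U^\top x-z,z_i\rangle=0$. By Fact 3.1(2) and typicality, a hyperplane through the origin contains at most $0.55m$ of the $z_i$.

Draw $t=\lceil\log_{3/2}(20K')\rceil$ random pairs from $\Omega$, and delete every pair that conflicts with one of them. With probability at least $(0.9/K')^t$, all the drawn pairs are inlier pairs $(z_i,x_i)$. In that case every true pair survives, and each false pair survives with probability at most $(2/3)^t$. So with probability at least $1/2$, at most $0.1m$ false pairs survive.

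Now keep the survivors that conflict with at most $0.1m$ survivors. Every true pair is kept. No false pair is kept, because it conflicts with at least $0.35m$ inlier pairs. The labels of the kept pairs span $\mathbb R^r$, so solving $Uz=x$ on them yields $U$. ∎

*Proof of Lemma 5.4.* Put $\delta=\eta/3L$. Process the cubes in order, and let $X$ be the union of those selected so far. For the next cube $Q$, sample from it to get an estimate $\hat p$ of $p=|Q\setminus X|/q^r$ within $\delta$. Select $Q$ if at least $(\hat p-2\delta)m$ input points lie in $Q\setminus X$. With enough samples, all the estimates are accurate with probability $0.999$.

Membership in $X$ is an $s$-test. So when $Q$ is the true cube, at least $(p-1/s)m$ inliers lie in $Q\setminus X$, and $Q$ is selected.

The sets $Q\setminus X$ of the selected cubes are disjoint, and each holds at least $(p-3\delta)m$ of the $n$ input points. Summing over them gives $\sum p\le K+3\delta L=K+\eta$. ∎

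### 5.3 Proof of Lemma 5.1

**Claim.** *Let $\phi:\mathbb R^D\to\mathbb R^N$ be a known polynomial map of degree at most $4$, with $N\le D^4$. Suppose $\mathbb E\langle\phi(Bz)-\mu_*,v\rangle^2\le\sigma^2\|v\|^2$ for all $v$, where $\sigma$ is known. Then we can estimate $\mu_*$ within $O(t^2\sigma K^{1/t})$ with probability at least $c/K$.*

To prove the claim, let $\xi=(\phi(Bz)-\mu_*)/\sigma$. Let $\bar\xi=\xi$ if $\|\xi\|^2\le10N$, which holds with probability at least $0.9$, and let $\bar\xi=0$ otherwise. By Lemma 7.2,
$$\mathbb E\langle\bar\xi,v\rangle^{2t}\preceq\mathbb E\langle\xi,v\rangle^{2t}\preceq(Ct)^{4t}\|v\|^{2t}.$$

Draw $n'=\lceil K(2N)^{Ct}\rceil$ random input indices. The entries of $\bar\xi^{\otimes2t}$ are bounded by $(10N)^t$. So typicality and Hoeffding's inequality show that, with probability $0.9$:

- at least $n'/2K$ of the drawn indices are inliers;
- the average of $\bar\xi^{\otimes2t}$ over these inliers is within Frobenius distance $1$ of its expectation;
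- at least half of these inliers satisfy both $y_i=Bz_i$ and $\bar\xi=\xi$.

A tensor $E$ of Frobenius norm at most $1$ satisfies $\langle E,v^{\otimes2t}\rangle\preceq\|v\|^{2t}$. Hence Fact 3.3 applies to the drawn points $\phi(y_i)$, with $\beta=1/4K$ and scale $O(t^2\sigma)$. This proves the claim.

First apply the claim to $\phi(y)=yy^\top$ and $\mu_*=\Sigma:=BB^\top$. Lemma 7.1 allows $\sigma=O(1)$. We obtain a symmetric $\hat\Sigma=\Sigma+\Delta$ with $\|\Delta\|_F=O(t^2K^{1/t})$.

Next, writing $\operatorname{Sym}$ for symmetrization, define the Hermite tensor
$$H(y;\Sigma)=\operatorname{Sym}\big(y^{\otimes4}-6\,yy^\top\otimes\Sigma+3\,\Sigma\otimes\Sigma\big).$$
For $y=Bz$, expanding gives
$$H(y;\hat\Sigma)=B^{\otimes4}H(z;I)-6\operatorname{Sym}\big((yy^\top-\Sigma)\otimes\Delta\big)+3\operatorname{Sym}(\Delta\otimes\Delta).$$
By Lemma 7.1, the claim applies to $\phi=H(\cdot\,;\hat\Sigma)$ and $\mu_*=\gamma\sum_ab_a^{\otimes4}$, with $\sigma=O(t^4K^{2/t})$. Dividing the estimate by $\gamma$ proves the lemma. ∎

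### 5.4 Proof of Lemma 5.2

Let $T=\sum_au_a^{\otimes4}$. It belongs to the convex set of symmetric tensors whose $d\times d^3$ flattening has spectral norm at most $1$. Let $\hat T$ be the projection of the input onto this set, and put $E=\hat T-T$. Then $\|E\|_F\le R$, so the numbers $\rho_a=\|E(u_a,\cdot,\cdot,\cdot)\|_F$ satisfy $\sum_a\rho_a^2\le R^2$.

Fix a small absolute constant $c_0$, and put $\delta=c_0^2/(12\sqrt R)$. Call $a$ *clean* if $\rho_a\le\delta/16$. All but $O(R^3)$ indices are clean.

**Power iteration.** Let $F(v)=\hat T(v,v,v,\cdot)$ and $\Phi(v)=F(v)/\|F(v)\|$. Suppose $a$ is clean and $\|v-u_a\|\le c_0$. The multilinear form $\hat T$ is bounded by $1$ on unit vectors. So $\hat T(v,v,\cdot,\cdot)=u_au_a^\top+O(c_0)$ in spectral norm, and $F(v)=u_a+O(c_0)$. It follows that
$$D\Phi(v)=3\|F(v)\|^{-1}\big(I-\Phi(v)\Phi(v)^\top\big)\hat T(v,v,\cdot,\cdot)$$
has norm $O(c_0)\le1/2$. Since also $\|\Phi(u_a)-u_a\|\le2\rho_a$, the map $\Phi$ contracts the $c_0$-ball around $u_a$ into itself. The same holds around $-u_a$.

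Call a unit vector $v$ a *candidate* if $\|\Phi(v)-v\|\le\delta/8d$ and $\langle\hat T,v^{\otimes4}\rangle\ge1-c_0^2/4$. In the ball around a clean axis $u_a$, the first condition gives
$$\|v-u_a\|\le4\rho_a+\delta/4d\le\delta/2,\tag{5.1}$$
and this implies the second condition. So $O(\log(2dR))$ iterations started in the ball produce a candidate.

**Initialization.** Let $W$ be a $d\times d$ standard Gaussian matrix, and put $\hat T(W)=\sum_{i,l}W_{il}\hat T(e_i,e_l,\cdot,\cdot)$. The flattening bound says that the squares of these symmetric slices sum to at most $I$. The matrix Gaussian series bound [Tro15, Theorem 4.1.1] then gives $\mathbb E\|\hat T(W)\|\le\sqrt{2\log2d}$.

For clean $a$, write $W=gu_au_a^\top+W'$, where $g$ is a standard Gaussian independent of $W'$. By Jensen's inequality, the same bound holds for $\mathbb E\|\hat T(W')\|$. With probability $(2d)^{-O(1)}$, both $g\ge C\sqrt{\log2d}$ and $\|\hat T(W')\|\le2\sqrt{2\log2d}$. In that case $\|\hat T(W)/g-u_au_a^\top\|\le c_0/4$, so the top eigenvector of $\hat T(W)$ is within $c_0$ of $\pm u_a$. Thus $\operatorname{poly}(d)$ restarts find a candidate near every clean axis, up to sign, with probability at least $1/2$.

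**Selection.** Keep a maximal set of the candidates found whose pairwise inner products are at most $\delta$ in absolute value. At most one kept vector lies within $c_0$ of each pair $\pm u_a$. If $a$ is clean and has such a vector, call both the index and the vector *matched*.

Suppose $N$ kept vectors are farther than $c_0$ from every axis. Each has $\langle T,v^{\otimes4}\rangle\le1-c_0^2/2$, and hence $\langle E,v^{\otimes4}\rangle\ge c_0^2/4$. Summing and applying Cauchy–Schwarz gives
$$Nc_0^2/4\le R\sqrt{N+N^2\delta^4}\le R\sqrt N+Nc_0^2/8.$$
So $N=O(R^2)$, and in total $O(R^3)$ kept vectors are unmatched.

By this count and (5.1), the sum of $\langle v,u_a\rangle^2$ over kept $v$ and unmatched $a$ is $O(R^3)$. On the other hand, if $a$ is clean and unmatched, maximality and (5.1) give a kept $v$ with $|\langle v,u_a\rangle|\ge\delta/2$. Hence $O(R^3/\delta^2)=O(R^4)$ indices are unmatched.

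Delete kept vectors or add arbitrary unit vectors until exactly $r$ remain. They form a matrix within squared Frobenius distance $O(R^4)$ of some $UP$. Output the nearest frame, which at most doubles the distance. ∎

## 6 Lower Bounds on the List Size

### 6.1 Proof of Theorem 1.3

We construct many isometries that take values in one small grid. Let $h=\lfloor\kappa/(40\log\kappa)\rfloor$, and consider the $16h\times h$ integer matrices $G$ with entries in $[-h,h]$.

By the standard norm bound for matrices with independent, centered, bounded entries, at least half of them have $\|G\|^2\le\lambda/2$, where $\lambda=Ch^3$. The Gram matrix $G^\top G$ takes at most $(33h^3)^{h^2}$ values. So these matrices include a family $\mathcal G$ with a common Gram matrix $\Gamma$ and
$$|\mathcal G|\ge\tfrac12(2h)^{16h^2}(33h^3)^{-h^2}\ge h^{13h^2}.$$

Let $M=(\lambda I-\Gamma)^{1/2}$. Split each label as $(z',z'')\in A^h\times A^{r-h}$. For $G\in\mathcal G$, define
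$$U_G(z',z'')=\big(\lambda^{-1/2}Mz',\ z'',\ \lambda^{-1/2}Gz'\big)\in\mathbb R^{r+16h}\subseteq\mathbb R^d.$$
This is a frame, because $M^2+G^\top G=\lambda I$.

The last block of $U_Gz$ always lies in a fixed grid of size at most $(2qh^2)^{16h}\le1/\alpha$. For each inlier, the adversary adds every point obtained by changing its last block to another grid value. It then pads the input with zeros. The distribution of the resulting multiset does not depend on $G$.

The projector $\Pi_G=U_GU_G^\top$ has $GM/\lambda$ as a block, and $M\succeq\sqrt{\lambda/2}\,I$. Hence
$$\|\Pi_G-\Pi_{G'}\|_F\ge\|G-G'\|_F/\sqrt{2\lambda}.$$
So the matrices $G$ whose projectors lie within $h^{1/4}\ge\kappa^{1/5}$ of a given matrix are contained in a ball of radius $O(h^{7/4})$ in $\mathbb R^{16h^2}$. By comparing volumes, this ball has at most $(Ch^{3/4})^{16h^2}$ integer points.

Averaging over $G\in\mathcal G$, success probability $1/2$ requires a list of size at least
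$$\tfrac12h^{13h^2}(Ch^{3/4})^{-16h^2}=\exp(\Omega(h^2\log h))=\exp(\Omega(\kappa^2/\log\kappa)).\qquad∎$$

### 6.2 Proof of the Lower Bound in Theorem 1.4

Since $q$ is odd, $0\in A$. For each $j$-subset $Z\subseteq[r+j]$, the points of $A^{r+j}$ that vanish on $Z$ form a cube $Q_Z$. It holds a $q^{-j}\ge\alpha$ fraction of $A^{r+j}$.

Given inliers from $Q_Z$, the adversary draws $N\sim\operatorname{Bin}(n,q^{-j})$. The integer $m$ is at most the mean of $N$, so $N\ge m$ with probability at least $1/2$. In that case the adversary adds $N-m$ uniform points of $Q_Z$ and $n-N$ uniform points of $A^{r+j}\setminus Q_Z$. Otherwise it adds zeros.

For every $Z$, the input is now within total variation distance $1/2$ of $n$ uniform points of $A^{r+j}$. On that uniform input, the list must therefore approximate each of the $\binom{r+j}{j}$ projectors with probability at least $0.49$. These projectors are at distance at least $\sqrt2$ from one another, so each list entry approximates at most one. ∎

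**Remark 6.1.** For $\alpha\le1/2$, the same argument applies to the facets $\{z_a=1\}$ of $\{\pm1\}^{r+1}$, which are translated cubes. It also applies to the sections $\{z_1=z_a\}$, which are stretched cubes. In either case exact recovery needs lists of size $\Omega(r)$.

## 7 Relevant Analytic Properties of Cubes

### 7.1 Linear Forms with Values Near $A$

*Proof of Lemma 4.2.* Let $Q=Q_U$ and $\theta=U^\top v$, so that $\langle v,x\rangle$ is distributed as $Y=\langle\theta,z\rangle$. Put $\beta=\|\theta\|_\infty$ and $\rho^2=\|\theta\|^2-\beta^2$. Let $P(y)=\prod_{\nu\in A}(y-\nu)$ and $\omega^2=\mathbb EP(Y)^2=O(1)$. We show that $\omega\ge c\epsilon^{2q}$.

Let $p_0,\dots,p_{q-1}$ be the monic orthogonal polynomials on $A$. The products $\prod_bp_{k_b}(z_b)$, for $\mathbf k\in\{0,\dots,q-1\}^r$, are orthogonal. If $\sum_bk_b=q$, such a product has norm $\Omega(1)$ and is orthogonal to every monomial of degree at most $q$ other than $z^{\mathbf k}$. Its coefficient in $P(Y)$ is therefore $\binom q{\mathbf k}\theta^{\mathbf k}$. These $\mathbf k$ are all the exponents of degree $q$ except the pure powers. Bessel's inequality gives
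$$\omega^2\ge c\Big(\|\theta\|^{2q}-\sum_b\theta_b^{2q}\Big)\ge c\|\theta\|^{2q-2}\rho^2\ge c\rho^{2q}.$$

Next, $|P(y)|\ge c\operatorname{dist}(y,A)$ for all $y$. Keeping only the largest term of $Y$ gives $\mathbb E\operatorname{dist}(\beta z_1,A)\le C\omega+\rho$. Consider the event that $z_1$ is the least positive element $\nu_1$ of $A$.

- For even $q$, $\operatorname{dist}(\beta\nu_1,A)=\nu_1(1-\beta)$ and $\epsilon^2=2(1-\beta)$.
- For odd $q$, $\operatorname{dist}(\beta\nu_1,A)=\nu_1\min\{\beta,1-\beta\}$ and $\epsilon^2=\min\{2(1-\beta),\beta^2+\rho^2\}$.

In both cases $\epsilon^2\le C(\omega+\rho)\le C\omega^{1/q}$, as required.

By Fact 3.1(4), $|P(Y)|\ge\omega/2$ with probability at least $c$. The lemma follows because $\operatorname{dist}(y,A)\ge c\min\{1,|P(y)|\}$. ∎

### 7.2 Bounded Variance and Certifiable Hypercontractivity

**Lemma 7.1.** *The tensors $zz^\top-I$ and $H(z;I)-\gamma\sum_ae_a^{\otimes4}$ have second moment $O(1)$ in every direction of Frobenius norm $1$.*

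*Proof.* An entry of $H(z;I)$ in which each index $a$ occurs $k_a$ times equals $\prod_a\mathrm{He}_{k_a}(z_a)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. On $A$, the polynomials $\mathrm{He}_1,\mathrm{He}_2,\mathrm{He}_3$ have mean zero, and $\mathrm{He}_4$ has mean $\gamma$.

So every entry of either tensor in the lemma is a bounded product of mean-zero factors, one for each distinct index. Entries with different index sets are uncorrelated, and each index set belongs to $O(1)$ entries. The second-moment matrix is therefore block diagonal, with blocks of bounded size and bounded entries. ∎

**Lemma 7.2.** *Let $f$ be a polynomial of degree at most $4$ in $z$ whose coefficients are linear forms in $v$. Then $\mathbb Ef^{2t}\preceq(Ct)^{4t}(\mathbb Ef^2)^t$.*

*Proof.* By [KOTZ14], a multilinear $F$ of degree at most $4$ in uniform signs satisfies $\mathbb EF^{2t}\preceq(2t-1)^{4t}(\mathbb EF^2)^t$, as polynomials in its coefficients. We transfer this to $A^r$ by a coupling.

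Let $\chi=(\chi_1,\dots,\chi_{q-1})$ be an orthonormal basis of the mean-zero functions on $A$. Then $\|\chi(\nu)\|_1\le q$ for every $\nu\in A$. Given $z$, draw each $\xi_a\in\{\pm1\}^{q-1}$ independently, with probability $2^{1-q}(1+\langle\chi(z_a),\xi_a\rangle/q)$. The signs $\xi$ are marginally uniform, and $\mathbb E[q\xi_a\mid z]=\chi(z_a)$.

Expand $f$ in products of at most four basis functions of distinct coordinates, and replace each $\chi_i(z_a)$ by $q\xi_{a,i}$. The result is a multilinear $F$ with $\mathbb E[F\mid z]=f$ and $\mathbb EF^2\preceq q^8\mathbb Ef^2$.

The binary form $F^{2t}-f^{2t}-2tf^{2t-1}(F-f)$ is nonnegative, so it is a sum of squares. Its last term has expectation zero. Hence $\mathbb Ef^{2t}\preceq\mathbb EF^{2t}$, and the lemma follows. ∎
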